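# Learning Distributed Recognition Codes without Recoding: Polylogarithmic Overhead for Noise-Tolerant Voting and a Worst-Case Barrier for Subset Templates

Claude

*Autonomous unpublished manuscript*

Binary patterns on $M$ features arrive in an arbitrary order. Each must receive a code at first sight, no code may ever change, and every code must go on reproducing its pattern exactly through one layer of top–down traces. The number of coding nodes that this requires is shown to depend on how the traces are read. Suppose first that a pattern is read out as the union of the templates of its active nodes, as the subset templates of adaptive resonance theory suggest. Then there is a family of lists of $n$ patterns, each codable in hindsight by $n^{o(1)}$ nodes, for which every learner needs $n^{1-o(1)}$ nodes. Suppose instead that each feature is decided by a signed weighted vote, and that some code on $k$ nodes reads out the list with noise tolerance $\theta$. A network is constructed which, given $k$, $\theta$, and a bound $n$ on the number of distinct patterns, learns a binary code of the same tolerance on $O\big(k\log^4M\,[1+\theta^{-2}\log(nM/\delta)]\big)$ nodes. It succeeds with probability at least $1-\delta$ on any such list fixed in advance, and it learns on only $O(M\log^2M)$ trials. Its encoder uses an auxiliary level of size polynomial in $M$, and its rules are convex programs rather than local differential equations. In the worst case, no learner can avoid an overhead of order $\log M$.

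## 1. INTRODUCTION: STABILITY OF DISTRIBUTED RECOGNITION CODES

Carpenter and Grossberg [1] proved that an adaptive resonance theory (ART) network can learn from an arbitrary list of binary patterns without endlessly overwriting its memory. Their network, now called ART 1, represents each pattern by one winning node. They treated this as a first case, and closed by asking what would allow stable learning when many nodes are active together [1, Sect. 27]. The possible gain is exponential, since $N$ nodes name $N$ patterns singly and $2^N$ patterns jointly.

Distributed architectures have since been proposed [2, 3]. However, catastrophic interference in distributed networks [4, 5] has encouraged the view that fast, stable learning calls for local codes [6], and distributed representation is still listed among the open problems of ART [7]. This article compares the size of a stably learned distributed code with the size of the best code chosen in hindsight.

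### A. *Stability*

ART 1 may recode a pattern finitely often. If unrestricted recoding is allowed, a learner can store its inputs and compute the best code afresh after every trial, at the cost of invalidating whatever was associated with the old codes. We impose the strictest alternative: the first code that a pattern receives is final. We also require exact recall, which corresponds to maximal vigilance. Top–down traces may change freely, provided that all earlier codes remain correct.

### B. *Subset Templates*

After fast learning in ART 1, the template of the active node is a subset of the input, and one large top–down trace suffices to support a feature. If both properties are kept when several nodes are active, the top–down expectation is a union of subset templates. Theorem 1 shows that, with no recoding and exact recall, such a system can be forced to spend nearly one node per pattern on lists which have very compact union codes. No learning law or search order avoids this.

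### C. *Voting Templates*

The obstacle disappears when each feature is decided by a signed vote of all the nodes. Theorems 2 and 3 give a network that competes with every noise-tolerant code of this kind, given a bound on that code's size and its tolerance. When the tolerance is large enough to withstand unit Gaussian noise at every node, the overhead in coding nodes is $O(\log^4M)$. The patterns may be exponentially numerous and may come in any order fixed in advance. Theorem 4 shows that an overhead of order $\log M$ is sometimes necessary.

### D. *Earlier Work*

Peng and Risteski [8] study a transposed problem, in which the classifiers for old tasks are frozen while a shared representation changes. They solve it for linear features, and prove an impossibility result for learners confined to a given nonlinear class. Balcan, Blum, and Vempala [9] learn growing dictionaries under structural assumptions.

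The closest result is that of Nikolov, Tang, and Ullman [10]. They factor a real matrix online, appending to the factors and never revising them, and they lose a factor $O(\log^3M)$ in the factorization norm when that norm is known. Their algorithm is given the real numbers that it must reproduce. Here only signs are given, and the learner must invent the real numbers as it goes. Section 4 shows that factoring the signs themselves can lose a power of $M$. The sources of particular techniques are credited where they are used.

Section 2 defines the two read-outs, and Section 3 treats subset templates. Section 4 describes the network informally, and Sections 5 and 6 define it. Sections 7–9 analyse it. Section 10 gives the lower bounds for voting.

## 2. STABLE LEARNERS: UNION READ-OUT AND VOTING READ-OUT

Level $F_1$ has $M\ge2$ feature nodes. A pattern is a set $I\subseteq\{1,\dots,M\}$. Put $\xi_i(I)=1$ if $i\in I$, and $\xi_i(I)=-1$ otherwise. A code on $N$ nodes is a vector $y\in[-1,1]^N$. The top–down traces reaching feature $i$ form a vector $z_i=(z_{1i},\dots,z_{Ni})$, and they deliver the signal $z_i\cdot y$. Vector norms are Euclidean.

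*Union Read-Out*

Activities and traces are nonnegative, and $y$ reads out

$$I=\{i:z_i\cdot y>0\}.\tag{1}$$

Thus $I$ is the union of the templates $\{i:z_{ji}>0\}$ of the nodes $j$ with $y_j>0$.

*Voting Read-Out*

Traces may have either sign. The code $y$ reads out $I$ with *tolerance* $\theta>0$ if

$$\xi_i(I)\,z_i\cdot y\ \ge\ \theta\|z_i\|>0\qquad\text{for all }i.\tag{2}$$

If independent standard Gaussian noise is added to the $N$ activities, each feature is then misread with probability at most $e^{-\theta^2/2}$. A tolerance with $\theta^2$ of order $\log(nM)$ therefore protects all the features of $n$ patterns.

*Stable Learner*

A learner assigns a code to each pattern of a list before seeing the next. It may use all earlier patterns, random numbers, and unlimited computation, and it may alter its traces in any way. It *succeeds* if equal patterns receive equal codes and if, after every trial, each code issued so far reads out its own pattern. The list does not depend on the learner's random numbers.

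*Codable Lists*

The *matching region* of a binary pattern is

$$C(I)=\{V\in\mathbb R^M:\xi_i(I)V_i\ge1\text{ for all }i\}.\tag{3}$$

More generally, an input may be any nonempty closed convex set $C\subseteq\mathbb R^M$ of acceptable top–down signals. This covers analog patterns with error bars and patterns with missing features. A list is *$\Gamma$-codable* if there is one matrix $U$, with $M$ rows of norm at most 1, such that for every $C$ in the list

$$Uv\in C\quad\text{for some }v\text{ with }\|v\|^2\le\Gamma.\tag{4}$$

For binary patterns, the least such $\Gamma$ is the square of the margin complexity of the sign matrix [11].

A voting code on $k$ nodes with tolerance $\theta$ gives $\Gamma=k/\theta^2$: take the rows $z_i/\|z_i\|$ and $v=y/\theta$. A union code in which each feature lies in at most $A$ templates and each pattern activates at most $B$ nodes gives

$$\Gamma=(4A+1)(B+1).\tag{5}$$

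To see this, give active nodes activity 1 and template features trace 2, add one constantly active node with all traces $-1$, and normalize.

## 3. SUBSET TEMPLATES CAN FORCE NEARLY LOCAL CODES

THEOREM 1 (Barrier for union read-out). *For each integer $h\ge1$ there is a finite family of lists of $n=2^{h^2}$ patterns, on $M$ features with $\log_2M<h2^h$, with the following properties.*

(a) *Each list has, in hindsight, a union code on at most $(8h)^h=n^{o(1)}$ nodes.*

(b) *A stable learner with union read-out which succeeds on each list with probability at least $\frac12$ has*

$$N\ \ge\ \frac{n}{2(2h+1)^h}=n^{1-o(1)}\tag{6}$$

*nodes.*

The proof nests the hidden-color construction that Halldórsson and Szegedy [12] used for online graph coloring. Recursive constructions for online coloring also appear in [13]. The additional task here is to express the construction in patterns that do not disclose the future and that still have a small union code.

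*Proof.* We first define a random list. Let $b=2^h$. Patterns are indexed by *addresses* $\tau\in\{1,\dots,b\}^h$ and are presented in lexicographic order.

Independently for each nonempty prefix $\alpha$ of an address, choose a uniform $2h$-element *palette* $P(\alpha)\subset\{1,\dots,4h\}$, and then a uniform *color* $c(\alpha)\in P(\alpha)$. For a child $\alpha t$ of a possibly empty prefix $\alpha$, put

$$B(\alpha t)=\{t'<t:\ c(\alpha t')\notin P(\alpha t)\}.\tag{7}$$

A feature is any sequence $f=((s_1,B_1),\dots,(s_h,B_h))$ with $1\le s_j\le b$ and $B_j\subseteq\{1,\dots,s_j-1\}$. Hence $M=(2^b-1)^h$. The *own feature* $f(\tau)$ of an address has $j$th entry $(\tau_j,B(\tau_1\cdots\tau_j))$. The pattern $I_\tau$ contains $f(\tau)$. It contains another feature $f$ exactly when, at the first position $j$ where $f$ differs from $f(\tau)$,

$$s_j\ne\tau_j\quad\text{and}\quad\tau_j\notin B_j.\tag{8}$$

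The family consists of all the lists that can arise in this way. Note that $f(\tau)$ and $I_\tau$ depend only on the palettes of the prefixes of $\tau$ and on the colors of the earlier siblings of those prefixes.

To prove (a), let $\gamma_j(\tau)$ be the sequence of colors of the first $j$ prefixes of $\tau$. We use two kinds of node.

- For $1\le j\le h$, a color sequence $\gamma$ of length $j-1$, and $1\le t\le b$, there is a node $(j,\gamma,t)$. Its template consists of the features which have $s_j\ne t$ and $t\notin B_j$, and which agree in their first $j-1$ positions with some $f(\sigma)$ such that $\gamma_{j-1}(\sigma)=\gamma$.
- For each color sequence $\gamma$ of length $h$, there is a node $\gamma$ with template $\{f(\sigma):\gamma_h(\sigma)=\gamma\}$.

The number of nodes is $b\sum_{j=0}^{h-1}(4h)^j+(4h)^h\le(8h)^h$. Pattern $I_\tau$ activates the $h$ nodes $(j,\gamma_{j-1}(\tau),\tau_j)$ and the node $\gamma_h(\tau)$. By (8), their templates cover $I_\tau$.

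Conversely, let $f$ lie in one of these templates, and let $\sigma$ be the address that witnesses this. Compare $\sigma$ with $\tau$ on the first $j-1$ positions for a node of the first kind, and on all positions for a node of the second kind. If they agree there, then either (8) holds or $f=f(\tau)$.

Otherwise, let them first differ at position $i$, after a common prefix $\alpha$. Then $f$ first differs from $f(\tau)$ at position $i$, where its entry is $(\sigma_i,B(\alpha\sigma_i))$. Since

$$c(\alpha\tau_i)=c(\alpha\sigma_i)\in P(\alpha\sigma_i),$$

we have $\tau_i\notin B(\alpha\sigma_i)$. So $f\in I_\tau$ in this case too, and (a) follows.

To prove (b), fix the learner's random numbers. Define the *owner* of an address $\sigma$ to be the lowest-numbered node which is active for $I_\sigma$ and which was not active for any earlier pattern lacking $f(\sigma)$. The owner, if there is one, is determined on trial $\sigma$.

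If the learner succeeds, every address has an owner. Indeed, after trial $\sigma$ some active node has $f(\sigma)$ in its template, and that template is contained in every earlier pattern for which the node was active.

Suppose that $\tau$ precedes $\sigma$, that they have the same owner, and that they first differ at position $j$ after a common prefix $\alpha$. Then $f(\sigma)\in I_\tau$, so (7) and (8) give

$$c(\alpha\tau_j)\in P(\alpha\sigma_j).\tag{9}$$

Now fix one node, and say that a prefix is *met* if the node owns some address extending it. Fix a prefix $\alpha$ of length less than $h$. Let $Q_t$ be the set of colors of the met children $\alpha t'$ with $t'<t$. Call a met child $\alpha t$ *early* if $|Q_t|<h$, and *late* otherwise.

No pattern up to the last address extending $\alpha t$ involves $c(\alpha t)$. Given all palettes and all other colors, the set $Q_t$ and the event that $\alpha t$ is early are therefore determined, while $c(\alpha t)$ is uniform on $2h$ values. So an early child has a color outside $Q_t$ with conditional probability at least $\frac12$. At most $h$ early children can bring new colors, and none can unless $\alpha$ is met. The expected number of early children is thus at most $2h\Pr(\alpha\text{ is met})$.

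A late child satisfies $Q_t\subseteq P(\alpha t)$, by (9). This palette is independent of $Q_t$, and it contains $h$ prescribed colors with probability at most $2^{-h}$. Hence

$$\Pr(\alpha t\text{ is late})\le2^{-h}\Pr(|Q_t|\ge h)\le2^{-h}\Pr(\alpha\text{ is met}).$$

There are $2^h$ children, so

$$\mathbb E[\text{number of met children of }\alpha]\le(2h+1)\Pr(\alpha\text{ is met}).\tag{10}$$

Summing (10) over the prefixes of each length shows that the node owns at most $(2h+1)^h$ addresses in expectation. Success requires all $n$ addresses to be owned. Averaging over the learner's random numbers gives $n/2\le N(2h+1)^h$. ∎

## 4. REVISABLE ESTIMATES AND PERMANENT TEMPLATES

We turn to voting. Two natural approaches fail, and their failures suggest the design.

The first is to freeze each template when it is committed. Let $M=b^2$, and divide the features into $b$ blocks of size $b$. While a deterministic learner has fewer than $b$ templates, the vectors $z_i$ in an unused block satisfy a nontrivial relation $\sum c_iz_i=0$. The pattern consisting of the features in that block with $c_i>0$ cannot satisfy (2), so it forces a new template. The learner ends with at least $\sqrt M$ nodes, although the patterns are disjoint and hence 10-codable by (5).

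The second is to reproduce the vectors $\xi(I)$ exactly, which is the problem of [10]. Index both features and patterns by the subsets of a $k$-element set, and let a feature belong to a pattern when the two subsets meet. By (5), this list is $O(k^2)$-codable. The indicator matrix of disjoint pairs is the $k$th Kronecker power of a $2\times2$ matrix with trace norm $\sqrt5$. The sign matrix therefore has trace norm at least $2\cdot5^{k/2}-2^k$. Exact reproduction in (4) bounds this trace norm by $2^k\sqrt\Gamma$, so $\Gamma$ must be a power of $M=2^k$.

Our network has two levels above $F_1$. Level $F_2$ has many nodes, and its templates are permanent. Its task is to keep two norms small: the norm of each activity pattern, and the norm of the traces reaching each feature. Level $F_3$ is a fixed random compression of $F_2$ and carries the compact code. Its top–down traces remain plastic.

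The network keeps a revisable estimate $K$ of the unknown matrix $UU^{\mathsf T}$. Each mismatch yields a linear inequality that the true matrix satisfies, and the estimate is revised to obey it. What $F_2$ commits are *differences* between templates derived from the estimates, taken over time spans $1,2,4,\dots$. The templates of any past estimate are then a sum of logarithmically many committed pieces. This is the dyadic device of the Rademacher–Menshov inequality, also familiar from [14, 15].

The main difficulty is to keep these differences small at every feature and on every time span at once. To do so, the network becomes more reluctant to disturb a feature each time it disturbs it. The rule combines matrix regularization, as in [16], with the exponential weights of online load balancing [17]. It is designed so that the estimates obey an inequality which a martingale would obey on average. That idea comes from defensive forecasting [18]; see [19] for the role of martingales in competitive analysis.

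## 5. NETWORK EQUATIONS: SEARCH, MISMATCH, AND COMMITMENT

The network is given $\Gamma$. Put

$$q=\lfloor\log_2M\rfloor+1,\qquad L=4q,\qquad E=70q\Gamma.\tag{11}$$

Learning proceeds in *stages* $s=0,1,2,\dots$. Stage $s$ commits a matrix $D_s$ with $M$ rows, whose columns are the templates of new $F_2$ nodes. Write $R_s=[D_0,\dots,D_s]$.

### A. *Resonance and Search*

Stage $s$ *resonates* with an input $C$ if

$$R_sa\in C\quad\text{for some }a\text{ with }\|a\|^2\le E.\tag{12}$$

*Search Rule*

The $F_2$ code of $C$ is the least-norm solution $a$ of (12) at the oldest resonating stage. Nodes of later stages have activity zero.

This solution is unique because $C$ is closed and convex. Resonance at one stage implies resonance at all later stages, so the oldest can be found by bisection.

### B. *Mismatch*

Let $\mathcal K_0$ be the set of positive semidefinite $M\times M$ matrices with diagonal entries at most 1. Suppose that the latest stage $s$ does not resonate with $C$. The compact ellipsoid $\{R_sa:\|a\|^2\le E\}$ contains the origin and can be strictly separated from $C$. After scaling, we obtain a vector $g$ with

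$$g\cdot V\ge1\ \text{ for all }V\in C,\qquad E\,\|R_s^{\mathsf T}g\|^2<1.\tag{13}$$

*Mismatch Rule*

Open stage $s+1$, with

$$\mathcal K_{s+1}=\{K\in\mathcal K_s:\ g^{\mathsf T}Kg\ge1/\Gamma\}.\tag{14}$$

### C. *Revision of the Estimate*

Let $\mu$ range over the $q$ scales $1,2,4,\dots,2^{q-1}$. In $K+\mu$, the scalar stands for a multiple of the identity. For $K\in\mathcal K_0$, define

$$W_\mu(K)=\sqrt\mu\,K(K+\mu)^{-1},\qquad\Phi_i(K)=\sum_\mu\big[\mu K(K+\mu)^{-1}\big]_{ii}.\tag{15}$$

Let $W(K)$ be the $M\times qM$ matrix formed by placing the $W_\mu(K)$ side by side, and let $w_i(K)$ be its $i$th row. The derivative of $\Phi_i$ at $K$ in the direction $H$ is

$$\Phi_i'(K)[H]=\sum_\mu\mu^2\big[(K+\mu)^{-1}H(K+\mu)^{-1}\big]_{ii}.\tag{16}$$

Stage $s$ will choose an estimate $K_s\in\mathcal K_s$. For $0\le\ell<L$ and $p\ge0$, the *drift* of feature $i$ over the $p$th interval of length $2^\ell$ is

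$$d_{i\ell p}=\big\|w_i(K_{(p+1)2^\ell})-w_i(K_{p2^\ell})\big\|^2.\tag{17}$$

The *sensitivity* of the feature during that interval is

$$\lambda_{i\ell p}=\prod_{0\le p'\le p-2}\Big(1+\frac{d_{i\ell p'}}{4q}\Big).\tag{18}$$

Thus $\lambda_{i\ell0}=\lambda_{i\ell1}=1$. The lag in (18) ensures that $\lambda_{i\ell p}$ is known before $K_{p2^\ell}$ is chosen.

*Revision Rule*

Put $p_\ell=\lfloor s/2^\ell\rfloor$. The estimate $K_s$ maximizes, over $K\in\mathcal K_s$, the function

$$\sum_{\ell:\,2^\ell\mid s}\ \sum_i\lambda_{i\ell p_\ell}\,\Phi_i(K)\ +\sum_{\ell:\,2^\ell\nmid s}\ \sum_i\lambda_{i\ell p_\ell}\,\Phi_i'(K_{p_\ell2^\ell})[K].\tag{19}$$

An interval that begins at stage $s$ contributes $\Phi_i$ itself. An interval already in progress contributes the linearization of $\Phi_i$ made at its start.

### D. *Commitment of Templates*

For $s\ge1$, let $s^-$ be $s$ minus the largest power of 2 that divides $s$.

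*Commitment Rule*

$$D_0=[\mathrm{Id},\,W(K_0)],\qquad D_s=W(K_s)-W(K_{s^-})\quad(s\ge1).\tag{20}$$

### E. *Compression*

When an $F_2$ node $j$ is committed, it receives an independent standard Gaussian vector $G_j\in\mathbb R^N$ of permanent connections to $F_3$.

*Compression Rule*

An input with $F_2$ code $a$ has the $F_3$ code $y$ below. At stage $s$, the traces from $F_3$ to feature $i$ are $z_i$:

$$y=\operatorname{sign}\Big(\sum_ja_jG_j\Big)\in\{-1,1\}^N,\qquad z_i=\sum_j(R_s)_{ij}\,G_j.\tag{21}$$

## 6. SUMMARY OF THE MODEL

Stage 0 is built from (19) and (20) before any input arrives. On each trial, the network applies the Mismatch, Revision, and Commitment Rules until its latest stage resonates. It then applies the Search and Compression Rules. All choices of separating vectors and maximizers are made deterministically, so $F_2$ does not depend on the vectors $G_j$.

Lemma 1 below shows that (19) is concave. For binary patterns, each optimization is therefore a convex program, whose size is polynomial in $M$ by Theorem 2. We assume that these programs are solved exactly.

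## 7. BOUNDED DRIFT AT EVERY FEATURE

The first lemma shows that $W(K)$ serves as a square root of $K$, and that the movement of each separate row is paid for by the curvature of its own potential $\Phi_i$.

LEMMA 1. *For $K,K'\in\mathcal K_0$, $g\in\mathbb R^M$, and every $i$,*

$$\tfrac29\,g^{\mathsf T}Kg\le\|g\|^2+\|W(K)^{\mathsf T}g\|^2,\tag{22}$$

$$0\le\Phi_i(K)\le q,\qquad\|w_i(K)\|^2\le q/4,\tag{23}$$

$$\|w_i(K')-w_i(K)\|^2\le\Phi_i(K)-\Phi_i(K')+\Phi_i'(K)[K'-K].\tag{24}$$

*Proof.* Every eigenvalue $x$ of $K$ lies in $[0,M]$, and $M<2^q$. If $x\ge1$, some scale satisfies $\mu\le x<2\mu$, and then $\mu x^2/(x+\mu)^2\ge2x/9$. Thus every eigenvalue satisfies

$$\frac{2x}9\le1+\sum_\mu\frac{\mu x^2}{(x+\mu)^2},$$

which gives (22). The inequalities $0\le\mu x/(x+\mu)\le x$ and $\mu x^2/(x+\mu)^2\le x/4$, together with $K_{ii}\le1$, give (23).

For (24), fix $\mu$ and put $A=K+\mu$, $B=K'+\mu$, and $Q=B^{-1}-A^{-1}$. We have $\mu K(K+\mu)^{-1}=\mu-\mu^2A^{-1}$. So the contribution of scale $\mu$ to the right side of (24) is the $i$th diagonal entry of

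$$\mu^2\big(B^{-1}-A^{-1}+A^{-1}(B-A)A^{-1}\big)=\mu^2QBQ.$$

Since $B-\mu$ is positive semidefinite, this entry is at least the corresponding entry of

$$\mu^3Q^2=\big(W_\mu(K')-W_\mu(K)\big)^2.$$

Summing over $\mu$ proves (24). ∎

LEMMA 2. *Suppose that stages $0,\dots,S$ have been built. Put $P_\ell=\lfloor S/2^\ell\rfloor$. Then*

$$\sum_{i,\ell}\ \sum_{p<P_\ell}d_{i\ell p}\le8q^2M,\tag{25}$$

*and, for every $i$ and $\ell$,*

$$\sum_{p<P_\ell}d_{i\ell p}\le12q^2.\tag{26}$$

*Proof.* Define

$$\Delta=\sum_{i,\ell}\ \sum_{p<P_\ell}\lambda_{i\ell p}\,d_{i\ell p},\qquad\Lambda=\sum_{i,\ell}\lambda_{i,\ell,P_\ell+1}.$$

Both involve only completed intervals. We bound each in terms of the other.

For $s<S$, the matrix $K_{s+1}$ lies in the convex set $\mathcal K_s$, on which $K_s$ maximizes (19). The derivative of (19) at $K_s$ towards $K_{s+1}$ is therefore nonpositive. With $p_\ell=\lfloor s/2^\ell\rfloor$, this says

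$$\sum_{i,\ell}\lambda_{i\ell p_\ell}\,\Phi_i'(K_{p_\ell2^\ell})[K_{s+1}-K_s]\le0.\tag{27}$$

Write $K^{\ell,p}=K_{\min(p2^\ell,S)}$. Sum (27) over $s<S$. Within each interval the increments telescope, and we obtain

$$\sum_{i,\ell}\ \sum_{p\le P_\ell}\lambda_{i\ell p}\,\Phi_i'(K^{\ell,p})[K^{\ell,p+1}-K^{\ell,p}]\le0.\tag{28}$$

Apply (24) to each pair $K^{\ell,p},K^{\ell,p+1}$, multiply by $\lambda_{i\ell p}$, and sum. For $p=P_\ell$, use only that the left side of (24) is nonnegative. By (28),

$$\Delta\le\sum_{i,\ell}\ \sum_{p\le P_\ell}\lambda_{i\ell p}\big(\Phi_i(K^{\ell,p})-\Phi_i(K^{\ell,p+1})\big).$$

The sensitivities are nondecreasing in $p$, and $0\le\Phi_i\le q$. Summation by parts bounds each inner sum by $q\lambda_{i\ell P_\ell}$. Hence

$$\Delta\le q\Lambda.\tag{29}$$

In the other direction, (23) gives $d_{i\ell p}\le q$, so $\lambda_{i,\ell,p+1}\le2\lambda_{i\ell p}$. Therefore

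$$\lambda_{i,\ell,p+2}-\lambda_{i,\ell,p+1}=\frac{\lambda_{i,\ell,p+1}\,d_{i\ell p}}{4q}\le\frac{\lambda_{i\ell p}\,d_{i\ell p}}{2q}.$$

Summing gives $\Lambda\le ML+\Delta/(2q)$. Together with (29), this yields

$$\Lambda\le2ML=8qM,\qquad\Delta\le8q^2M.\tag{30}$$

Every sensitivity is at least 1, so (25) follows. Finally, $2^x\le1+x$ on $[0,1]$, and so

$$\sum_{p<P_\ell}\frac{d_{i\ell p}}{4q}\le\log_2\lambda_{i,\ell,P_\ell+1}\le\log_2(8qM)\le3q.$$

The last step uses $M<2^q$ and $q\ge2$. This proves (26). ∎

## 8. SELF-STABILIZATION WITHOUT RECODING

Lemma 2 limits the total drift. We now show that each mismatch uses up at least one unit of it.

THEOREM 2 (Stable learning at $F_2$). *Let the network of Section 6 be given $\Gamma$, and let it receive any finite or infinite $\Gamma$-codable list of closed convex inputs. Then:*

(a) *Every trial ends in resonance, and at most $8q^2M$ stages are ever added to stage 0.*

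(b) *Every $F_2$ code has squared norm at most $70q\Gamma$, and every row of every $R_s$ has squared norm at most $49q^3$.*

(c) *Each input receives the same $F_2$ code on all its presentations. The top–down signal of that code lies in the input's matching region and never changes.*

*Proof.* Let $U$ be as in (4). Then $UU^{\mathsf T}\in\mathcal K_0$. If $g$ satisfies (13) for an input $C$, and $v$ is as in (4), then

$$1\le g\cdot Uv\le\sqrt\Gamma\,\|U^{\mathsf T}g\|.$$

Thus $UU^{\mathsf T}$ belongs to every $\mathcal K_s$. These sets are nonempty and compact, so the Revision Rule is always defined.

Suppose that a mismatch with vector $g$ occurs at a stage $s<2^L$. The chain $s,s^-,(s^-)^-,\dots$ reaches 0 in at most $L$ steps. By (20), $W(K_s)$ is the sum of $W(K_0)$ and at most $L$ of the matrices $D_1,\dots,D_s$. These matrices and the identity occupy disjoint groups of columns of $R_s$. The Cauchy–Schwarz inequality and (13) give

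$$\|g\|^2+\|W(K_s)^{\mathsf T}g\|^2\le(L+1)\|R_s^{\mathsf T}g\|^2<\frac{5q}{E}=\frac1{14\Gamma}.\tag{31}$$

On the other hand, (14) and (22) give

$$\|g\|^2+\|W(K_{s+1})^{\mathsf T}g\|^2\ge\frac2{9\Gamma}.\tag{32}$$

If $W(K_{s+1})-W(K_s)$ had operator norm at most 1, we would have

$$\|W(K_{s+1})^{\mathsf T}g\|^2\le2\|W(K_s)^{\mathsf T}g\|^2+2\|g\|^2.$$

By (31), the left side of (32) would then be less than $3/(14\Gamma)<2/(9\Gamma)$, which is impossible. So the operator norm exceeds 1, and hence so does the Frobenius norm:

$$\sum_id_{i0s}>1.\tag{33}$$

If stages $0,\dots,S$ exist with $S\le2^L$, then (33) and (25) imply $S\le8q^2M$. But

$$8q^2M<8q^22^q\le16^q=2^L.$$

Stage $2^L$ is therefore never reached, and (a) follows.

The bound on codes in (b) is part of (12). The intervals $[s^-,s]$ are distinct completed dyadic intervals, of lengths $2^\ell$ with $\ell<L$. By (20), (23), and (26), each row of $R_s$ has squared norm at most

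$$1+q/4+12q^2L\le49q^3.$$

For (c), committed templates are never altered. The oldest stage that resonates with an input, and the least-norm solution at that stage, are thus fixed from the end of the input's first trial. Later templates are multiplied by zero activities. ∎

In particular, however many distinct patterns the list contains, all but $8q^2M$ of them are coded on first sight with no learning at all. On a trial without learning, the search takes $O(\log M)$ resonance tests.

## 9. COMPACT BINARY CODES

Level $F_2$ may have on the order of $M^2\log^3M$ nodes. The size of $F_3$ depends instead on the product of the two bounds in Theorem 2(b). We use the known principle that random projections preserve margins [20], in its form with binary outputs [21]. The Appendix proves the version needed here.

LEMMA 3. *Let $u\cdot a\ge1$ and $\|u\|^2\|a\|^2\le\Gamma'$. Let $G_j$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $z=\sum u_jG_j$ and $y=\operatorname{sign}\sum a_jG_j$. Then*

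$$z\cdot y\ge\sqrt{\frac N{64\Gamma'}}\ \|z\|>0,$$

*except with probability at most $3e^{-N/(32\Gamma')}$.*

THEOREM 3 (Stable distributed coding). *Let a $\Gamma$-codable list with at most $n$ distinct binary patterns be fixed in advance, and let the network be given $\Gamma$. Let $\theta>0$ and $0<\delta<1$, and put $\Gamma'=3430\,q^4\Gamma$. If*

$$N\ge64\,\Gamma'\max\{\theta^2,\ 3\ln(2nM/\delta)\},\tag{34}$$

*then, with probability at least $1-\delta$, level $F_3$ succeeds as a stable learner with voting read-out and tolerance $\theta$. Its traces change on at most $8q^2M$ trials.*

*Proof.* By Theorem 2(c) and (21), the $F_3$ code of a pattern never changes.

Fix a pattern $I$ with $F_2$ code $a$, a feature $i$, and a stage $s$ no older than the stage that codes $I$. Let $u$ be $\xi_i(I)$ times the $i$th row of $R_s$. By Theorem 2,

$$u\cdot a\ge1,\qquad\|u\|^2\|a\|^2\le49q^3\cdot70q\Gamma=\Gamma'.$$

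Neither vector depends on the $G_j$. By Lemma 3 and (34), inequality (2) holds for this pattern, feature, and stage, except with probability at most $3(\delta/2nM)^6$.

There are at most $nM2^L\le16nM^5$ such triples, so the total probability of failure is at most $\delta$. The last assertion is Theorem 2(a). ∎

COROLLARY 1 (Comparison with hindsight). *Suppose that a list with at most $n$ distinct patterns has a voting code on $k$ nodes with tolerance $\theta$. Given $k,\theta,n,\delta$, the network learns, with probability at least $1-\delta$ and with no recoding, a binary code of tolerance $\theta$ on*

$$N=O\Big(k\log^4M\,\Big[1+\frac{\log(nM/\delta)}{\theta^2}\Big]\Big)\tag{35}$$

*nodes. If $\theta^2\ge\ln(2nM/\delta)$, then $N=O(k\log^4M)$.*

*Proof.* Take $\Gamma=k/\theta^2$ in Theorem 3. ∎

COROLLARY 2 (Separation of the two read-outs). *The lists of Theorem 1, for which stable union read-out needs $n^{1-o(1)}$ nodes, can be learned stably with voting read-out, tolerance 1, and success probability at least $\frac12$ on $2^{O(\sqrt{\log n})}$ nodes.*

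*Proof.* In the union code of Section 3, a feature lies in at most $h2^h+1$ templates, and a pattern activates $h+1$ nodes. By (5), we may take $\Gamma=O(h^22^h)$. Also $\log(nM)=O(h2^h)$. So (34) is met with $N=2^{O(h)}$, and $h=\sqrt{\log_2n}$. ∎

## 10. THE PRICE OF STABILITY: LOWER BOUNDS FOR VOTING

Call a deterministic learner *write-once* if, like $F_2$, it may commit any number of templates but never alters one, and it codes each pattern $I$ by a real vector over the templates committed so far, with top–down signal in $C(I)$.

THEOREM 4 (Logarithmic overhead is necessary). *Let $r\ge1$, $m=2^r$, and $M=m^3$. There is a finite family of $52m$-codable lists, each of at most $M$ binary patterns, with the following properties.*

(a) *A stable learner with voting read-out which attains tolerance $\theta$ on each list with probability at least $\frac12$ has $N\ge rm\theta^2/2$ nodes.*

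(b) *Suppose that, on each list, a write-once learner keeps the squared norms of its codes at most $E$ and the squared norms of its vectors $z_i$ at most $Z$. Then $EZ\ge r^3m/100$.*

The list uses repeated halving, as in lower bounds for load balancing [22]. Part (b) also uses the classical growth of the triangular part of the Hilbert matrix [23].

*Proof.* Let $H$ be an $m\times m$ Hadamard matrix. Divide the features into $m^2$ groups $(\beta,j)$, with $1\le\beta,j\le m$, each of size $2^r$. Independently in each group, assign the labels $\eta\in\{-1,1\}^r$ to the features by a uniform bijection. Choose $\sigma\in\{-1,1\}^r$ uniformly and independently. The *survivor* of a group is its feature with label $\sigma$.

Patterns are indexed by $(\tau,t,\alpha)$, with $1\le\tau\le r$ and $1\le t,\alpha\le m$, and are presented in lexicographic order. We call $\tau$ the *round*. A feature with label $\eta$ in group $(\beta,j)$ is *open* for this pattern if $j\le t$ and $\eta$ agrees with $\sigma$ before position $\tau$. Its sign is $\eta_\tau H_{\alpha\beta}$ if it is open, and $+1$ otherwise. The patterns of rounds $1,\dots,\tau$ do not depend on $\sigma_\tau,\dots,\sigma_r$.

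We first check codability. Let $\tau(\eta)$ be the first position at which $\eta$ differs from $\sigma$, with $\tau(\sigma)=\infty$. Writing $[\cdot]$ for an indicator, consider the signal

$$\sigma_\tau H_{\alpha\beta}-2\sigma_\tau H_{\alpha\beta}\,[\tau(\eta)=\tau]+2\,[\tau(\eta)<\tau]+2\,[j>t].\tag{36}$$

It equals $\eta_\tau H_{\alpha\beta}$ at an open feature, and it is at least 1 at every other feature.

Let $u_\beta$ be column $\beta$ of $H/\sqrt m$, and let $e_1,e_2,\dots$ be coordinate vectors, with $e_\infty=0$. Then (36) is the inner product of the feature vector

$$\big(u_\beta,\ \ e_{\tau(\eta)}\otimes u_\beta,\ \ e_{\tau(\eta)},\ \ e_j\big)$$

with the pattern vector

$$\Big(\sqrt m\,\sigma_\tau e_\alpha,\ \ -2\sqrt m\,\sigma_\tau\,e_\tau\otimes e_\alpha,\ \ 2\sum_{\tau'<\tau}e_{\tau'},\ \ 2\sum_{t<j'\le m}e_{j'}\Big).$$

Their squared norms are at most $4$ and $13m$. Each list is therefore $52m$-codable.

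For (a), let $y_{\tau t\alpha}$ be the learner's codes, and put

$$Y_\beta=\sum_{\tau,\alpha}\sigma_\tau H_{\alpha\beta}\,y_{\tau1\alpha}.$$

The survivor of group $(\beta,1)$ is always open. If the learner succeeds, summing (2) for this feature gives $\|Y_\beta\|\ge rm\theta$.

The sign $\sigma_\tau$ is independent of the earlier signs and of the codes of rounds $1,\dots,\tau$. Cross terms between different rounds therefore have mean zero. The orthogonality of $H$ then gives

$$\mathbb E\sum_\beta\|Y_\beta\|^2=m\sum_{\tau,\alpha}\mathbb E\|y_{\tau1\alpha}\|^2\le rm^2N.$$

Hence $\frac12m(rm\theta)^2\le rm^2N$, which is (a).

For (b), let $a_{\tau t\alpha}$ be the codes, and let $z_{\beta j}$ be the final trace vector of the survivor of group $(\beta,j)$. Put $T_{tj}=1/(t-j+\frac12)$. The numbers $1/(d+\frac12)$ are the Fourier coefficients of the function $\mathrm i\pi e^{-\mathrm ix/2}$ on $(0,2\pi)$, so the Toeplitz matrix $T$ has operator norm at most $\pi$. Consider

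$$\Psi=\sum_{\tau,t,\alpha,\beta,j}\sigma_\tau H_{\alpha\beta}\,T_{tj}\;z_{\beta j}\cdot a_{\tau t\alpha}.\tag{37}$$

A term with $j\le t$ is at least $T_{tj}$, because the survivor is open.

A term with $j>t$ has mean zero. To see this, reverse $\sigma_\tau$ together with the $\tau$th coordinate of every label in group $(\beta,j)$. This operation preserves the distribution, the identity of that group's survivor, and all patterns up to $(\tau,t,\alpha)$. For a write-once learner, those patterns determine the top–down signal of $a_{\tau t\alpha}$ at every feature. The term therefore changes sign.

It follows that

$$\mathbb E\Psi\ge rm^2\sum_{j\le t}T_{tj}\ge rm^2\sum_{t=1}^m\ln t\ge\tfrac12rm^3\ln m.\tag{38}$$

For an upper bound, apply the Cauchy–Schwarz inequality over the $m^2$ survivors. Cross terms between rounds again vanish, and $H\otimes T$ has squared operator norm at most $\pi^2m$. Each round has $m^2$ codes, so

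$$\mathbb E\Psi\le(m^2Z)^{1/2}\,(r\cdot\pi^2m\cdot m^2E)^{1/2}.\tag{39}$$

Comparing (38) with (39) gives $EZ\ge rm(\ln m)^2/(4\pi^2)\ge r^3m/100$. ∎

If $\theta^2\ge\ln(2M)$, Lemma 3 and a union bound show that each of these lists has a code of tolerance $\theta$ on $k=\lceil64\cdot52\,m\theta^2\rceil$ nodes in hindsight. Part (a) then says that every stable learner needs $\Omega(k\log M)$ nodes. Part (b) says that the product of the norm bounds in Theorem 2 is, in the worst case, within one factor of order $\log M$ of the best that permanent templates allow.

## 11. CONCLUDING REMARKS: STABILITY AND THE FORM OF THE EXPECTATION

When recoding is forbidden and recall is exact, the form of the top–down expectation decides whether a code can be both stable and compact. If every active node asserts a subset of the input, the learner must decide which patterns share a node before it can know which should. In the worst case it then does little better than one winning node per pattern. If features are decided by a vote, no single node has to be right. Later learning reaches an old code as a small random perturbation, which its margin absorbs.

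The rows and columns may also be read the other way round, as in [8]. Take the features to be the points of a finite domain and the patterns to be binary classification tasks. Corollary 1 then says that the linear classifier of each task can be frozen on arrival, while an unrestricted shared representation keeps changing, with the increase of width given by (35).

The construction has clear limits. Its constants are large, its encoder needs the large level $F_2$, and its rules have not been realized by local differential equations. Three mathematical questions also remain open here: the true overhead between $\log M$ and $\log^4M$; whether some bound polynomial in $k$ and $\log M$ holds with no assumption of tolerance; and how far a small number of recodings per pattern would lower the bound of Theorem 1.

## APPENDIX

We prove Lemma 3. We use the Gaussian concentration inequality [24, Theorem 5.6]: a $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2c^2)}$, and the same bound holds for falling short of its mean by $x$.

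Let $\kappa=u\cdot a/(\|u\|\|a\|)$, so that $1/\Gamma'\le\kappa^2\le1$ and $\kappa>0$. The vectors $A=z/\|u\|$ and $B=\sum a_jG_j/\|a\|$ are standard Gaussian in $\mathbb R^N$. We may write $A=\kappa B+\sqrt{1-\kappa^2}\,B'$, where $B'$ is standard Gaussian and independent of $B$. Since $y=\operatorname{sign}B$,

$$A\cdot y=\kappa\|B\|_1+\sqrt{1-\kappa^2}\;B'\cdot y.\tag{A1}$$

The function $\|B\|_1$ is $\sqrt N$-Lipschitz and has mean $N\sqrt{2/\pi}$. The variable $B'\cdot y$ is Gaussian with variance $N$. The function $\|A\|$ is 1-Lipschitz and has mean at most $\sqrt N$. Hence

$$\Pr\big(\|B\|_1<N/2\big)\le e^{-N/23},$$

$$\Pr\big(B'\cdot y<-\kappa N/4\big)\le e^{-\kappa^2N/32},$$

$$\Pr\big(\|A\|>2\sqrt N\big)\le e^{-N/2}.$$

Each of these bounds is at most $e^{-N/(32\Gamma')}$. Outside the three events, (A1) gives $A\cdot y\ge\kappa N/4>0$, and therefore

$$\frac{z\cdot y}{\|z\|}=\frac{A\cdot y}{\|A\|}\ge\frac{\kappa\sqrt N}8\ge\sqrt{\frac N{64\Gamma'}}.\qquad∎$$

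## REFERENCES

1. G. A. Carpenter and S. Grossberg, A massively parallel architecture for a self-organizing neural pattern recognition machine, *Comput. Vision Graphics Image Process.* **37**, 1987, 54–115.
2. M. A. Cohen and S. Grossberg, Masking fields: A massively parallel neural architecture for learning, recognizing, and predicting multiple groupings of patterned data, *Applied Optics* **26**, 1987, 1866–1891.
3. G. A. Carpenter, Distributed learning, recognition, and prediction by ART and ARTMAP neural networks, *Neural Networks* **10**, 1997, 1473–1494.
4. M. McCloskey and N. J. Cohen, Catastrophic interference in connectionist networks: The sequential learning problem, *Psychol. Learning Motivation* **24**, 1989, 109–165.
5. R. M. French, Catastrophic forgetting in connectionist networks, *Trends Cognitive Sci.* **3**, 1999, 128–135.
6. M. Page, Connectionist modelling in psychology: A localist manifesto, *Behavioral Brain Sci.* **23**, 2000, 443–467.
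7. L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, A survey of adaptive resonance theory neural network models for engineering applications, *Neural Networks* **120**, 2019, 167–203.
8. B. Peng and A. Risteski, Continual learning: A feature extraction formalization, an efficient algorithm, and fundamental obstructions, arXiv:2203.14383, 2022.
9. M.-F. Balcan, A. Blum, and S. Vempala, Efficient representations for lifelong learning and autoencoding, in *Proc. Conference on Learning Theory*, 2015.
10. A. Nikolov, H. Tang, and J. Ullman, Online matrix factorization, online private query release, and online discrepancy minimization, arXiv:2605.08358, 2026.
11. N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, Complexity measures of sign matrices, *Combinatorica* **27**, 2007, 439–463.
12. M. M. Halldórsson and M. Szegedy, Lower bounds for on-line graph coloring, *Theoret. Comput. Sci.* **130**, 1994, 163–174.
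13. Y. Bartal, A. Fiat, and S. Leonardi, Lower bounds for on-line graph problems with application to on-line circuit and optical routing, *SIAM J. Comput.* **36**, 2006, 354–393.
14. J. L. Bentley and J. B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, *J. Algorithms* **1**, 1980, 301–358.
15. C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, Differential privacy under continual observation, in *Proc. ACM Symposium on Theory of Computing*, 2010.
16. P. Christiano, Online local learning via semidefinite programming, arXiv:1403.5287, 2014.
17. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *J. ACM* **44**, 1997, 486–504.
18. V. Vovk, A. Takemura, and G. Shafer, Defensive forecasting, in *Proc. International Workshop on Artificial Intelligence and Statistics*, 2005.
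19. T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, Online algorithms via minimax and posterior matching, arXiv:2608.01616, 2026.
20. R. I. Arriaga and S. Vempala, An algorithmic theory of learning: Robust concepts and random projection, *Machine Learning* **63**, 2006, 161–182.
21. M. S. Charikar, Similarity estimation techniques from rounding algorithms, in *Proc. ACM Symposium on Theory of Computing*, 2002.
22. Y. Azar, J. Naor, and R. Rom, The competitiveness of on-line assignments, *J. Algorithms* **18**, 1995, 221–237.
23. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* **34**, 1970, 43–68.
24. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford Univ. Press, Oxford, 2013.
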